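# ON THE GAIN FROM MODIFIED DENOMINATORS IN OVERRELAXATION WITH FREE STEERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VSOR-Newton method, that is, the case $\sigma=\omega$ of the VAOR-Newton method, is studied for symmetric, uniformly elliptic $(2d+1)$-point difference equations on the unit cube, $d\ge2$, with dyadic mesh width $h$. The equations may be taken in any prescribed order, with repetitions, but each keeps one relaxation factor from $(0,2)$ throughout. If the factors must be constant on dyadic subcubes of side $H$, the least work that halves every linearized error in the energy norm equals that of $h^{-1}H^{d/(d+1)}$ sweeps, up to a factor $O(\log^{12}(1/h))$. Thus a common factor needs at least a constant times $h^{-1}$ sweeps in every order, while for one factor per equation the exact exponent is $1/(d+1)$.

AMS *Mathematics Subject Classification* (2020): 65H10, 65F10, 65N22

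*Key words and phrases:* Nonlinear systems, overrelaxation, free steering, lower bounds.

## 1. Introduction

We are concerned with a nonlinear system

$$Fx=0, \tag{1}$$

where $F=(f_1,\dots,f_n)$ is continuously differentiable near a solution $x^*$.

The SOR-Newton method [12] divides the $i$-th residual by $\partial f_i/\partial x_i$. In the VAOR-Newton method studied by Herceg [9], this derivative is replaced by a free positive function $\varphi_i$. For $\sigma=\omega$ one obtains the VSOR-Newton method, in which every equation has, in effect, its own fixed relaxation factor. Areas of local convergence are found in [9] for several classes of Jacobians, the first being the lower semistrictly diagonally dominant matrices. For $\sigma=\omega$ these areas keep all the factors in $(0,2)$.

Here we ask how much work the functions $\varphi_i$ can save within this range. We take elliptic difference equations, whose Jacobians belong to that first class. So that the answer does not depend on a particular numbering, we allow free steering in the sense of Ostrowski [13].

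For these equations Young's optimal common factor needs about $h^{-1}$ sweeps [17]. Point-dependent factors have been studied in [3], [7], [11], random orderings in [14], and factors that change with time in [16]. The best count for fixed factors in $(0,2)$ that we know from the literature is still of order $h^{-1}$. The order $h^{-1/2}$ is reached in [1] by adding an outer acceleration.

In this paper we determine the optimum up to logarithms, for dyadic grids on a cube of dimension $d\ge2$ and for the linearized error in the energy norm. If $\nu$ equal dyadic subcubes may each have their own factor, the gain over $h^{-1}$ is $\nu^{1/(d+1)}$. For the five-point scheme with one factor per equation, the work of about $h^{-1/3}$ sweeps is therefore necessary and sufficient.

As in Garabedian's analogy [8], the distance of a factor from 2 acts as friction. Rough errors need friction nearby, while smooth errors are slowed by it. The best compromise turns out to be weak friction on a sparse lattice of subcubes and almost none elsewhere.

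## 2. Notations and definitions

We fix $d\ge2$ and $\Lambda\ge1$. The letters $c,C$ denote positive constants depending only on $d$ and $\Lambda$. Let

$$\ell=1/h=2^J,\quad J\ge1,\qquad N=\{1,\dots,\ell-1\}^d,\qquad n=|N|.$$

Vectors are functions on $\mathbf Z^d$ that vanish outside $N$. The coordinate vectors are $e_i$, and $E$ is the unit matrix. Lattice points $i,j$ are *neighbours* if $|i-j|_1=1$. A *box* is a product of integer intervals contained in $N$.

**Definition 1.** *A symmetric matrix $A=[f_{ij}]$ is elliptic if*

$$x^TAx=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2+h^2\sum_i q_ix_i^2,\qquad 1\le a_{ij}\le\Lambda,\quad 0\le q_i\le\Lambda,$$

*where the first sum runs over all pairs of neighbours.*

From now on $A=F'(x^*)$ is elliptic. This covers the usual scheme for the Dirichlet problem $-\operatorname{div}(a\nabla u)+q(\xi,u)=0$ with $1\le a\le\Lambda$ and $0\le q_u\le\Lambda$. We put

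$$\langle x,y\rangle=x^TAy,\qquad \|x\|^2=\langle x,x\rangle,\qquad |x|^2=\sum_i f_{ii}x_i^2,\qquad u_i=e_i/\sqrt{f_{ii}}.$$

Orthogonality, adjoints and operator norms refer to $\langle\cdot,\cdot\rangle$. A *contraction* is an operator of norm at most 1. The space of vectors supported in $Y$ is $V_Y$, and $P_Y$ is the orthogonal projection onto it. If $Y$ is a box with at most $t$ points on each side, summation along grid lines gives

$$c_1^2|x|^2\le\sum_i x_i^2\le t^2\|x\|^2,\qquad x\in V_Y,\qquad c_1=((2d+1)\Lambda)^{-1/2}. \tag{2}$$

One step of the VSOR-Newton method is

$$G_ix=x-\omega\,\frac{f_i(x)}{\varphi_i(x)}\,e_i,$$

where $\varphi_i$ is continuous and positive at $x^*$. Its derivative at $x^*$ is

$$T_ix=x-\omega_i\langle x,u_i\rangle u_i,\qquad \omega_i=\frac{\omega f_{ii}}{\varphi_i(x^*)}.$$

We call $\omega_i$ the *factor* at $i$, and write $\gamma_i=(2-\omega_i)/\omega_i$. The operator $T_i$ is self-adjoint, and

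$$\|x\|^2-\|T_ix\|^2=\omega_i(2-\omega_i)\langle x,u_i\rangle^2=\gamma_i|T_ix-x|^2. \tag{3}$$

A decrease of the squared norm is called a *loss*.

**Definition 2.** *A steering of length $m$ is a sequence $i_1,\dots,i_m$ in $N$. It is halving if $T=T_{i_m}\cdots T_{i_1}$ satisfies $\|T\|\le1/2$.*

For $G=G_{i_m}\circ\dots\circ G_{i_1}$ this means precisely that

$$\|Gx-x^*\|\le(1/2+o(1))\|x-x^*\|\qquad\text{as }x\to x^*.$$

In particular, the iteration $x^{k+1}=Gx^k$ converges locally. A steering of length $m$ costs as much as $m/n$ sweeps.

**Definition 3.** *Let $b\le\ell$ be a power of two, $b\ge1$, and let $H=bh$. A $b$-cell is a set $(bk+\{0,\dots,b-1\}^d)\cap N$, $k\in\mathbf Z^d$. We denote by $\tau(A,H)$ the least value of $m/n$ over all factors $\omega_i\in(0,2)$ that are constant on $b$-cells and all halving steerings.*

Thus $H=1$ corresponds to the SOR-Newton method, and $H=h$ to an independent factor for each equation. We abbreviate

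$$\kappa=(\ell b^d)^{1/(d+1)}=h^{-1}H^{d/(d+1)},$$

so that $b\le\kappa\le\ell$.

**Definition 4.** *For $s\in\{1,2,4,\dots,\ell/2\}$ and $y\in s\mathbf Z^d\cap N$, the hat of width $s$ and centre $y$ is*

$$v(\xi)=\prod_{k=1}^d(1-|\xi_k-y_k|/s)_+ .$$

Its restriction to the lattice satisfies $\|v\|^2\le Cs^{d-2}$.

## 3. On the lower bound for the VSOR-Newton method

We first show that a cube in which few steps are made must contain a factor that is not too close to 2. This is a local counterpart of Kahan's determinant bound, see [17].

**Theorem 1.** *Let all factors lie in $(0,2)$, and let $\Omega\subset N$ be a cube of $s^d$ points, where $s\ge8$ is a power of two. If a halving steering makes $m(\Omega)\le2^{-d-3}s^{d+1}$ steps in $\Omega$, then*

$$m(\Omega)\max_{i\in\Omega}\gamma_i\ge2^{-d-4}s^d.$$

*Proof.* Among the $s/4$ outermost concentric layers of $\Omega$ there is one, $\Gamma$, in which at most $4m(\Omega)/s\le\frac12(s/2)^d$ steps are made. It encloses a cube $\Omega'$ with at least $(s/2)^d$ points.

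Write $x^k=T_{i_k}\cdots T_{i_1}x$. Let $X$ consist of those $x\in V_{\Omega'}$ for which $\langle x^{k-1},u_{i_k}\rangle=0$ whenever $i_k\in\Gamma$. Each step in $\Gamma$ imposes one linear condition, so $\dim X\ge\frac12(s/2)^d$. By induction, for $x\in X$ all $x^k$ lie in $V_{\Omega'}$, and the steps outside $\Omega'$ change nothing.

Sum (3) over an orthonormal basis of $X$. The total loss is at least $\frac34\dim X$. Since $\|T_{i_1}\cdots T_{i_{k-1}}u_{i_k}\|\le1$, Bessel's inequality shows that a step at $i\in\Omega'$ contributes at most $\omega_i(2-\omega_i)\le4\gamma_i$. The assertion follows. □

**Theorem 2.** *For every elliptic $A$ we have $\tau(A,H)\ge c\kappa$.*

*Proof.* Always $m\ge n$, since $E-T$ is invertible and has rank at most $m$. So we may assume $\ell\ge8$. We may also assume $b\le\ell/8$, since factors that are constant on cells are constant on smaller cells.

Let $s$ be the largest power of two not exceeding $\kappa$. Then

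$$b\le s\le\ell/4,\qquad s^{d+1}\le\ell b^d\le\ell^2b^{d-1}. \tag{4}$$

Again by $m\ge n$, we may assume $s\ge8$. Repeating the steering a bounded number of times, we arrange that $\|T\|\le\eta$, where the constant $\eta\le1/2$ is chosen below. Put $k=m/\ell^d$. If $k>2^{-2d-5}s$ there is nothing to prove, so suppose the contrary.

The middle cube $\{\ell/4,\dots,3\ell/4-1\}^d$ consists of $p=(\ell/2s)^d$ $s$-cells $\Omega$. At least three quarters of them satisfy $m(\Omega)\le4m/p=2^{d+2}ks^d$. By Theorem 1, each of these contains a whole $b$-cell on which

$$\gamma_i\ge c/k. \tag{5}$$

Let $x$ be the hat of width $\ell/2$, and let $y=Tx$. Then $x_i\ge2^{-d}$ on the middle cube, and $\|y\|^2\le C\eta^2\ell^{d-2}$. We show that $y$ is small on many of the cells (5).

Let $Y$ and $Y+z$ be $b$-cells in $\Omega$. Join each $i\in Y$ to $i+z$ by changing the coordinates one after another. These paths stay in $\Omega$ and have length at most $ds$, and each edge lies on at most $b$ of them. Hence

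$$\sum_{i\in Y}(y_i-y_{i+z})^2\le dsb\,\mathcal E_\Omega,$$

where $\mathcal E_\Omega$ is the sum of $(y_i-y_j)^2$ over the pairs of neighbours in $\Omega$. Averaging over the cells $Y+z$ gives

$$\mu(\Omega):=\max_{Y\subset\Omega}\,b^{-d}\sum_{i\in Y}y_i^2\le2s^{-d}\sum_{i\in\Omega}y_i^2+2dsb^{1-d}\mathcal E_\Omega .$$

By (2) and (4),

$$\sum_\Omega\mu(\Omega)\le C\ell^2s^{-d}\|y\|^2\le C\eta^2p.$$

Choose $\eta$ so small that $\mu(\Omega)\le4^{-d-1}$ for at least three quarters of the $\Omega$.

There are now at least $p/2$ $b$-cells $Y$ that satisfy both (5) and

$$\sum_{i\in Y}|x_i-y_i|\ge2^{-d-1}b^d.$$

So the corrections made in these cells, at most $m$ in number, have absolute values with sum at least $cpb^d$. From (3) and the Cauchy-Schwarz inequality,

$$C\ell^{d-2}\ge\|x\|^2\ge\frac ck\cdot\frac{(pb^d)^2}{k\ell^d}.$$

Therefore $k\ge c\ell b^d/s^d\ge c\kappa$. □

## 4. On the attainability of the bound

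We begin with two properties of ordinary SOR on a box. The second will allow us to raise the values in the box slowly and with little loss.

**Theorem 3.** *Let $Y$ be a box with at most $t$ points on each side, and let $0<\gamma\le c_1/t$. Let $L$ be the red-black sweep over $Y$ with the factor $2/(1+\gamma)$. Then for $k\ge1$*

$$\|L^k-(E-P_Y)\|\le(k+1)(1-\gamma)^{k-1}. \tag{6}$$

*If $g\in V_Y$ and $(Ag)_i\ge0$ for all $i\in Y$, then*

$$|g-L^kg|\le4|g|,\qquad \Big\|\sum_{j=0}^{k-1}L^jg\Big\|\le7|g|. \tag{7}$$

*Proof.* The sweep fixes $V_Y^\perp$, so we work in $V_Y$, with the basis $u_i$. There $|\cdot|$ is the Euclidean norm, and $A$ becomes $E-B$ with $B$ symmetric and entrywise nonnegative. Let $D$ be the diagonal matrix with $1$ at the red points and $-1$ at the black points. Then $DBD=-B$, and (2) gives $1-\rho(B)\ge\gamma^2$. Moreover,

$$E-L=M^{-1}(E-B),\qquad 2M=\gamma E+(E-B)+DB. \tag{8}$$

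Our factor is at least $2/(1+\sqrt{1-\rho(B)^2})$. By Young's theorem [17], all eigenvalues of $L$ therefore have modulus $(1-\gamma)/(1+\gamma)$. The singular value decomposition of the off-diagonal block of $B$ splits $V_Y$ into orthogonal subspaces of dimension at most 2, invariant under $B$ and $D$. On each of them $L$ is a contraction, and its Schur triangular form gives (6).

Since $B^2$ commutes with $L$, the sweep does not increase the norm

$$\|x\|_*=\|(E-B^2)^{-1/2}x\|=\big(x^T(E+B)^{-1}x\big)^{1/2}\ge|x|/\sqrt2 .$$

The vector $f=(E-B)g$ is nonnegative. Comparing Neumann series, we obtain

$$\|f\|_*^2\le f^T(E-B)^{-1}f=g^T(E-B)g\le2|g|^2.$$

Also $\|(E+B)g\|_*^2\le2|g|^2$. As $2g=f+(E+B)g$, it follows that $\|g\|_*\le\sqrt2|g|$. Hence $y=g-L^kg$ satisfies $\|y\|_*\le2\sqrt2|g|$ and $|y|\le4|g|$.

By (8), the sum in (7) equals

$$\tfrac12\big(\gamma(E-B)^{-1}y+y+(E-B)^{-1}DBy\big).$$

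The three terms in the bracket have norms at most $|y|$, $\sqrt2|y|$ and $\|By\|_*\le\|y\|_*$, respectively. This proves (7). □

Now we choose the factors. Let $K$ be the least power of two with $K\ge\max\{16,1/c_1\}\kappa$. Applying (6) with $Y=N$ and $\gamma=c_1/\ell$, we obtain

$$\tau(A,H)\le C\ell J. \tag{9}$$

This will suffice when $K>\ell$ or $\ell$ is bounded. In Theorems 4-6 we therefore assume $K\le\ell$.

The $b$-cells

$$Kk+\tfrac K2(1,\dots,1)+\{0,\dots,b-1\}^d,\qquad k\in\{0,\dots,\ell/K-1\}^d,$$

are called *damped*, and their union is $S$. The points of $N\setminus S$ are *free*. A free point is *remote* if its $|\cdot|_1$-distance from $S$ is at least 3. For the moment we take

$$\omega_i=\frac{2K}{K+1}\quad(i\in S),\qquad\omega_i=2\quad(i\notin S). \tag{10}$$

Thus $\gamma_i=1/K$ on $S$, and the steps at free points are reflections. The value 2 will be lowered at the end.

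The damped cells are at distance at least 8 from each other and from the complement of $N$. This has three consequences.

- Free points $i,j$ are joined by a path of free points of length at most $3|i-j|_1$. Take a shortest path and replace each crossing of a damped cell by a detour in the layer surrounding that cell.
- Every free point is within distance 2 of a remote point.
- Two free neighbours lie in a $2\times3$ rectangle of free points. Extend the pair sideways, away from the nearby cell or boundary if there is one.

Put $\varepsilon=\ell^{-d-2}$. We say that a contraction has *price at most $m$* if it differs by at most $m\varepsilon$ in norm from a product of at most $m$ steps with the factors (10). Prices add under composition and are unchanged by taking adjoints. By (6), for every box $Y\subset S$,

$$E-P_Y\ \text{ has price at most }CKJ|Y|. \tag{11}$$

An *edge reflection* is the orthogonal reflection along a nonzero vector of $\operatorname{span}(e_i,e_j)$, where $i,j$ are free neighbours.

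We use the Solovay-Kitaev theorem in the following form [6]. There are absolute constants $\varepsilon_0,C_0>0$ with this property: if the words of length at most $l_0$ in a finite inverse-closed subset of $SU(4)$ form an $\varepsilon_0$-net, then for $0<\delta\le1/2$ the words of length at most $C_0l_0\log^4(1/\delta)$ form a $\delta$-net. The same holds in $SO(6)$, of which $SU(4)$ is a double cover. The density argument below is of a known kind, cf. [2].

**Theorem 4.** *Every edge reflection has price at most $CJ^4$.*

*Proof.* Let $Y$ be a free $2\times3$ rectangle containing the edge. The six reflections $T_i$, $i\in Y$, fix $V_Y^\perp$. They act irreducibly on $V_Y$, because $Y$ is connected.

They generate an infinite group. Otherwise it would be of type $A_6$, $B_6$, $D_6$ or $E_6$, see [10]. In these groups nonorthogonal unit roots have inner products of modulus at least $1/2$. Since $\langle u_i,u_j\rangle<0$ for neighbours, the four corners of a unit square would give $\|\sum u_i\|^2\le0$, which is impossible.

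So the closure of the group has a Lie algebra $\mathfrak g\ne0$. Choose $X\in\mathfrak g$ and $i\in Y$ with $Xu_i\neq0$. Then $X-T_iXT_i\in\mathfrak g$ generates the rotations of the plane spanned by $u_i$ and $Xu_i$. Let $U$ be a subspace of maximal dimension with $\mathfrak{so}(U)\subset\mathfrak g$. We have just seen that $\dim U\ge2$.

For each $j\in Y$, the spaces $U$ and $T_jU$ share a unit vector $e$. The elements $e\wedge y$, $y\in U+T_jU$, lie in $\mathfrak g$ and generate $\mathfrak{so}(U+T_jU)$. Thus $T_jU=U$, and irreducibility gives $U=V_Y$. The words of even length are therefore dense in $SO(6)$.

This argument applies to every Gram matrix with unit diagonal, least eigenvalue at least $c$, entries at most $-c$ for neighbours, and zeros elsewhere. For a suitable $c$ these matrices form a compact set containing all those that occur here. A finite set of words that is an $\varepsilon_0/2$-net for one Gram matrix is an $\varepsilon_0$-net for nearby ones. Hence $l_0\le C$.

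An edge reflection is the product of one $T_i$ and an element of $SO(6)$. The Solovay-Kitaev theorem with $\delta=\varepsilon$ completes the proof. □

Edge reflections can carry spare energy through the grid, much as the "demon" of Creutz [5] does. We say that $x$ is in the *state* $(w,i)$ if $i$ is free and $x-w\in\mathbf Re_i$. The point $i$ is the *carrier*. There are three rules.

**(a)** The value of $w$ at the carrier may be changed arbitrarily. This does not change $x$.

**(b)** If $\|w\|\le\|x\|$, the carrier can move to a free neighbour $j$. Choose any $\alpha$ for which $x'=w+\alpha u_j$ has norm $\|x\|$. Unless $x'=x$, the edge reflection along $x-x'$ maps $x$ to $x'$.

**(c)** If the carrier is remote, a step in $S$ or a projection (11) may be applied to both $x$ and $w$. It fixes $e_i$, and $x$ has the same loss as $w$.

**Theorem 5.** *Let $I$ be a set of remote points, no two of which are neighbours. There is an orthogonal projection $Z$ of price at most $CKJ^5|I|$ such that $Zu_i=0$ for all $i\in I$.*

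*Proof.* In each damped cell fix a point $p$ with a free neighbour $j$. Put

$$\beta=-\langle u_p,u_j\rangle,\qquad w_p=u_p+\beta u_j.$$

Then $\|w_p\|^2=1-\beta^2$, and $c\le\beta\le1-c$ by Definition 1 and (2). The vector $u_p$ is in the state $(w_p,j)$.

Given $i\in I$, choose such a $p$ within distance $CK$, and move the carrier from $j$ to $i$ by rule (b). Since $u_i\perp w_p$, we obtain products $Q_\pm$ of at most $CK$ edge reflections with

$$Q_\pm u_p=w_p\pm\beta u_i.$$

The operators $Q_\pm(E-P_{\{p\}})Q_\pm^*$ project onto the orthogonal complements of these two unit vectors, and have price at most $CKJ^4$. The inner product of the two vectors is $1-2\beta^2$, whose modulus is at most $1-c$. So an alternating product of $CJ$ of these projections is within $\varepsilon$ of the orthogonal projection $Z_i$ onto $\{w_p,u_i\}^\perp$.

The distinct vectors among the $w_p$ and the $u_i$, $i\in I$, are mutually orthogonal. Hence the $Z_i$ commute, and $Z=\prod_{i\in I}Z_i$ has the stated properties. □

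For a hat $v$, let $P_v$ be the projection $P_{S\cap\operatorname{supp}v}$, the support being taken on the lattice.

**Theorem 6.** *There is a constant $C_2$ such that the following holds with $R_s=C_2J^2s^{(d-2)/2}$. For every hat $v$ of width $s$ whose support contains a free point, there are a remote point $i(v)$ and a contraction $Q_v$ with*

$$Q_vu_{i(v)}=R_s^{-1}(v-P_vv)+\alpha_vu_{i(v)},\qquad|\alpha_v|\le2. \tag{12}$$

*The operator $Q_v$ is a product of edge reflections, steps in $S$ and projections (11). The point $i(v)$, and all points involved in this product, lie within distance $Cs$ of the centre of $v$. For each $s$, the prices of the $Q_v$ have sum at most $C\ell^dKJ^4$.*

*Proof.* Write $\bar z=z-P_vz$. We shall build $w=\bar v$ from $w=0$ by rules (a)-(c), keeping both $\|w\|$ and the total loss small. The norm condition in (b) is checked at the end.

*Subdivision.* We form a tree of functions on $\mathbf R^d$, called pieces. The root is $v$, supported in a cube of side $s_0=2s$. Let $u$ be a piece of depth $r$, with a cube of side $s_r$ and centre $y$. Let $\psi$ rise linearly from 0 to 1 on $[-s_r/(2J),s_r/(2J)]$ and be constant on either side. The $2^d$ children of $u$ are obtained by multiplying it, for each $k$, by $\psi(\xi_k-y_k)$ or by $1-\psi(\xi_k-y_k)$. They have sum $u$ and are supported in cubes of side

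$$s_{r+1}=(1+1/J)s_r/2.$$

We stop at the first depth with $s_r<1$, so that a leaf is nonzero at no more than one lattice point.

Since $J\ge4$, the sides decrease geometrically, the depth is at most $CJ$, and $2^rs_r\le Cs$. A piece of depth $r$ has values in $[0,1]$. Its Lipschitz constant in each variable is at most $1/s+\sum_{k<r}J/s_k\le CJ/s_r$. Hence

$$\|u\|^2\le CJ^2s_r^{d-2}. \tag{13}$$

Define the cut-off function

$$\chi(i)=\big(1-(\operatorname{dist}_\infty(i,S)-1)_+/b\big)_+ ,$$

which equals 1 on $S$ and on its neighbours. Let $r_0$ be the first depth with $s_r\le K/4$. There are at most $C(1+s/K)^d$ pieces of this depth.

A piece $u$ of depth $r\ge r_0$ meets the support of $\chi$ around at most one damped cell. Among the edges touching its support, $\chi$ varies on at most $C\min(s_r,b)^d$, by at most $1/b$ on each. So (13) also holds for $\chi u$ and $(1-\chi)u$.

Traverse the tree depth first. On entering a piece $u$ of depth $r_0$, list the *slow summand* $\chi u$. At each leaf $u$, list the *point summand* $(1-\chi)u$. These summands add up to $v$. Grouping completed subtrees, we write any partial sum as a sum of at most $CJ$ functions satisfying (13). Thus every partial sum $z$ satisfies

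$$\|\bar z\|\le\|z\|\le CJ^2s^{(d-2)/2}. \tag{14}$$

*Adding the summands.* The carrier starts and ends at a remote point $i(v)$ within distance 2 of the support of $v$. For each summand $z$ in turn we add $\bar z$ to $w$. Consequently $P_vw=0$ between summands.

A point summand vanishes on $S$ and on its neighbours, so $\bar z=z$. The carrier goes to its point and uses rule (a).

Let $z$ be a nonzero slow summand, and put $t=\min(b,2s)$. Its support lies in a box with at most $3t$ points on each side. Let $Y$ be the intersection of $\operatorname{supp}v$ with the damped cell in question. This is a box with at most $t$ points on each side, possibly empty.

We have $\bar z=z'+g$, where $z'$ is the restriction of $z$ to the free points and $g\in V_Y$. If $z'=0$, then $\bar z=0$ and we skip the summand. In any case $A\bar z$ vanishes on $Y$ and $0\le z'\le1$. Hence $Ag\ge0$ on $Y$, and the maximum principle gives $0\le g\le1$. In particular $|g|^2\le Ct^d$.

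We now make $\ell$ rounds. In each round the carrier visits the support of $z'$ in lexicographic order, adds $z'/\ell$ to $w$, and stops at a nearby remote point. This takes at most $Ct^d$ moves. Then the red-black sweep $L$ over $Y$ is applied.

Let $w^0$ be the value of $w$ before the first round. The sweep fixes $w^0$ and $\bar z$, so after $k$ rounds

$$w=w^0+\frac k\ell\,\bar z-\frac1\ell\sum_{j=1}^kL^jg. \tag{15}$$

After the last round we apply $E-P_Y$, which gives $w=w^0+\bar z$.

Theorem 3 applies, since $1/K\le c_1/t$. By (7), the last term of (15) has squared norm at most $Ct^d/\ell^2\le Cs^{d-2}$. The same bound holds for any part of $z'/\ell$ added during a round. So $\|w\|$ obeys a bound of the form (14) at all times.

*The loss.* The $k$-th sweep changes $w$ by $(g-L^kg)/\ell$, and it changes each coordinate only once. By (3) and (7), the $\ell$ sweeps and the final projection together lose at most

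$$\ell\cdot\frac{16|g|^2}{K\ell^2}+\frac{49|g|^2}{\ell^2}\le\frac{Ct^d}{K\ell}.$$

The total loss for the hat is therefore at most

$$C\Big(1+\frac sK\Big)^d\frac{t^d}{K\ell}\le Cs^{d-2}. \tag{16}$$

For $s\le K$ the last inequality follows from $t^2\le K\ell$. For $s>K$ it follows from $K^{d+1}\ge\ell b^d$ and $s\le\ell$.

By (14) and (16) we can choose $C_2$ so that $R_s\ge\|v\|$ for every hat of width $s$, and so that $R_s^2$ exceeds the largest value of $\|w\|^2$ plus the total loss. Start with $x=R_su_{i(v)}$, in the state $(0,i(v))$. Then $\|x\|\ge\|w\|$ throughout, so every move is permitted by (b). The product $Q_v$ of the operators used maps $x$ to $\bar v+\alpha u_{i(v)}$, where $|\alpha|\le R_s+\|\bar v\|\le2R_s$. This is (12).

*The price.* For one hat, travel between summands takes at most

$$C\sum_r2^{dr}s_r\le Cs^d\sum_rs_r^{1-d}\le Cs^d$$

moves. For all hats of width $s$ this gives $C\ell^d$.

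Let $p_s$ be the total number of nonzero slow summands for these hats. If $2s>K/4$, then $p_s\le C(\ell/K)^d$. Otherwise $r_0=0$, and only the hats meeting the support of $\chi$ contribute, so $p_s\le C(\ell/K)^d(1+b/s)^d$. In both cases

$$p_st^d\le C(\ell b/K)^d.$$

The rounds thus use at most $C\ell(\ell b/K)^d\le C\ell^dK$ moves and steps. By (11), the final projections have total price at most $CKJ\ell^d$. Theorem 4 now gives the stated bound. □

It remains to combine these operators, which we do in the manner of multilevel subspace correction [4], [15].

**Theorem 7.** *Let $d\ge2$ and $h=2^{-J}$, let $H\in[h,1]$ be a power of two, and let $A=F'(x^*)$ be elliptic. Then*

$$c\,h^{-1}H^{d/(d+1)}\le\tau(A,H)\le C\,h^{-1}H^{d/(d+1)}\log_2^{12}(1/h).$$

*The upper bound is achieved with at most two different factors, both in $(0,2)$.*

*Proof.* The lower bound is Theorem 2. In view of (9), we may assume for the upper bound that $K\le\ell$ and that $\ell$ is large.

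We first recall the multilevel inequality of [4]:

$$\|x\|^2\le CJ\sum_s\ \sum_{v\text{ of width }s}s^{2-d}\langle x,v\rangle^2. \tag{17}$$

To see it, identify $x$ with its multilinear interpolant on $[0,\ell]^d$. Let $I_s$ be the $L^2$-projection onto the span of the hats of width $s$, and let $I_\ell=0$. The standard estimate $\|x-I_sx\|_{L^2}\le Cs\|x\|$ shows that $(I_s-I_{2s})x=\sum c_vv$ with $s^{d-2}\sum c_v^2\le C\|x\|^2$. Summing over $s$, we have $\|x\|^2=\sum c_v\langle x,v\rangle$, and the Cauchy-Schwarz inequality gives (17).

Divide the hats of each width $s$ into classes according to their centres modulo a large constant multiple of $s$. There are at most $CJ$ classes in all. Within a class, the regions described in Theorem 6, which we take to include the supports of the hats, are disjoint and not adjacent.

Fix a class. Let $Q$ be the product of its operators $Q_v$, and let $Z$ be the projection of Theorem 5 for its points $i(v)$. Then $Qu_{i(v)}=Q_vu_{i(v)}$. The three operators

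$$Z,\qquad QZQ^*,\qquad E-P_S \tag{18}$$

are self-adjoint, with spectra in $[0,1]$. Bessel's inequality and $\|Q\|\le1$ give

$$\sum_v\langle x,u_{i(v)}\rangle^2\le\langle(E-Z)x,x\rangle,$$

$$\sum_v\langle x,Qu_{i(v)}\rangle^2\le\langle(E-QZQ^*)x,x\rangle,$$

$$\sum_vR_s^{-2}\langle x,P_vv\rangle^2\le\langle P_Sx,x\rangle.$$

The last sum includes the hats supported in $S$, for which $v=P_vv$. By (12), the sum of $R_s^{-2}\langle x,v\rangle^2$ over the class is at most 12 times the sum of the three right-hand sides.

List the operators (18) of all classes as $X_1,\dots,X_r$, where $r\le CJ$. From (17) we obtain

$$\sum_{k=1}^r\langle(E-X_k)x,x\rangle\ge cJ^{-5}\|x\|^2. \tag{19}$$

Put $x^0=x$, $x^k=X_kx^{k-1}$ and $\delta_k=\langle(E-X_k)x^{k-1},x^{k-1}\rangle$. Since the spectra lie in $[0,1]$,

$$\|x^k-x^{k-1}\|^2\le\delta_k\le\|x^{k-1}\|^2-\|x^k\|^2.$$

It follows that $\langle(E-X_k)x,x\rangle^{1/2}\le\sum_{j\le k}\delta_j^{1/2}$. So the left side of (19) is at most $r^2(\|x\|^2-\|x^r\|^2)$, and

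$$\|X_r\cdots X_1\|^2\le1-cJ^{-7}.$$

There are at most $C\ell^d$ hats. By (11) and Theorems 5 and 6, the product $X_r\cdots X_1$ has price at most $C\ell^dKJ^5$. A power of it with exponent at most $CJ^7$ has norm at most $1/4$ and price at most

$$m=C\ell^dKJ^{12}.$$

Replace this power by the corresponding product of steps, and then replace the factor 2 in (10) by $2-\varepsilon$. Each replacement changes the operator by at most $m\varepsilon\le CJ^{12}/\ell$, which is less than $1/8$ for large $\ell$. The resulting steering is halving. Its factors are $2K/(K+1)$ and $2-h^{d+2}$, and they are constant on $b$-cells. Since $K\le C\kappa$ and $\ell^d\le2^dn$, the proof is complete. □

The factors of Theorem 7 are realized by $\varphi_i=(\omega/\omega_i)\,\partial f_i/\partial x_i$, and the resulting VSOR-Newton iteration converges locally. If $F$ is affine, each pass through the steering halves the error from every starting vector.

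For $H=1$, the theorem says that no steering lets the SOR-Newton method halve every linearized error with less than $ch^{-1}$ sweeps of work. For $H=h$, the free denominators reduce this to $h^{-1/(d+1)}$, up to logarithms, and no further.

The assumption $d\ge2$ is needed. For $d=1$ and $A=\operatorname{tridiag}(-1,2,-1)$, a step replaces two consecutive differences $x_i-x_{i-1}$, $x_{i+1}-x_i$ by convex combinations of them. The differences of $x=A^{-1}e_k$ lie in an interval of length 1, so each step at $k$ changes $x_k$ by at most 1. A halving steering gives $(Tx)_k=\langle Tx,x\rangle\le x_k/2$, where $x_k=k(1-k/\ell)$. It therefore makes at least $x_k/2$ steps at $k$. Summing over $k$, we find $m\ge(\ell^2-1)/12$ for all factors in $(0,2)$.

Theorem 7 identifies exponents, and its construction is not proposed as a practical solver. The power of the logarithm has not been optimized, and the neighbourhood of local convergence may depend on $h$. The lower bound concerns the norm of the iteration matrix rather than its spectral radius, and it does not cover $\sigma\ne\omega$ or factors outside $(0,2)$.
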